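# Tree-based synthetic controls under stochastic trends: How far can the counterfactual be predicted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric synthetic controls when a fixed number of control units follow a driftless random walk whose i.i.d. increments have bounded densities and four moments. The untreated outcome is a sum of unknown Lipschitz functions of all pairs of controls, plus a short-memory error that may be endogenous. Treatment effects may vary freely over time. With $T_0$ pre-treatment and $H\le T_0$ post-treatment periods, the problem changes abruptly at $\log H\asymp\sqrt{\log T_0}$. Below this scale, a boosted tree estimator of the average effect is asymptotically equivalent to an oracle that knows the regression function, and its error is $O_p(H^{-1/2})$. Above it, every estimator has worst-case error $H^{1/2-o(1)}$, essentially the error of ignoring the controls. At the critical scale, we determine the minimax probability of failure up to constants.

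## I. Introduction

Policy evaluations with aggregate data often concern outcomes that trend, such as output, prices, or employment. The synthetic control method (Abadie et al., 2010) predicts the untreated path of a treated unit from control units that share its trends. Mühlbach and Nielsen (2019) argue that this prediction should allow for nonlinearities, and especially for low-order interactions between controls. They therefore replace the linear model by a random forest and prove consistency for stationary, mixing data.

Their theory leaves two questions open. First, as they observe, a before-after comparison is already consistent under their assumptions. The controls become indispensable when stationarity fails, and it is unclear whether interactions can then be learned. Second, they obtain no rate of convergence, and hence no confidence interval. Both questions involve the length of the post-treatment period, since trending controls gradually move away from the values on which the model was fitted.

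Existing results for trending data do not answer them. Bai et al. (2014), Chernozhukov et al. (2018), Cattaneo et al. (2021), and Masini and Medeiros (2022) use linear counterfactuals. So do Shi et al. (2025) and Liu and Xu (2026), who address trends that the units do not share. Viviano and Bradic (2023) allow general learners but rely on mixing. Nonparametric cointegration is well understood for one integrated regressor (Karlsen et al., 2007), where Wang and Phillips (2009) show that endogeneity is harmless. With several nonstationary regressors, Schienle (2011) treats additive models under pairwise recurrence, and Dong et al. (2023) treat models with known link functions.

We answer both questions for the model with all pairwise interactions. The controls form a driftless random walk with i.i.d. increments of unknown law, the components are Lipschitz, and the errors have geometrically decaying memory. If $\log H=o(\sqrt{\log T_0})$, the average effect can be estimated as precisely as if the regression function were known. This holds for any fixed number of controls, although three or more of them are jointly transient. If $\log H/\sqrt{\log T_0}$ stays away from zero and effects are unrestricted, no estimator is uniformly consistent. For comparison, the same construction handles additive models up to $H=o(T_0/\log^2T_0)$, whereas three-way interactions cannot be handled at any horizon.

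The scale $\exp(\sqrt{\log T_0})$ is known in probability from the largest disc around the origin that a planar random walk covers (Lawler, 1993; Dembo et al., 2004). Our lower bound uses the random ordering device of Matthews (1988) from that literature. The main work lies in the upper bound. Each pair of controls returns to its present region only logarithmically often, and the other controls are elsewhere at each return. From these visits we must separate overlapping components with an error that is polynomially small in $H$.

The construction combines three known ideas. We thin the sample by rejection, in the spirit of Nummelin (1978) and, with estimated densities, Bertail and Clémençon (2006). We distribute the retained data over rounds by a layered rule similar to that of Auer (2002). We then boost on fresh data in each round, a variant of Friedman (2002).

Section II presents the model, the estimator, and the theorems. Section III relates them to other methods, and Section IV concludes. The proofs are in the Appendix.

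## II. Synthetic Control Methods under Stochastic Trends

### *A. Framework*

We observe $N$ control units $X_t\in\mathbb R^N$ in periods $t=1,\dots,T$, where $T=T_0+H$ and $1\le H\le T_0$. For the treated unit we observe the untreated outcome $Y_t^0$ up to $T_0$ and the treated outcome $Y_t^1$ afterwards. The target is the average effect
$$\tau_H=\frac1H\sum_{t=T_0+1}^{T}(Y_t^1-Y_t^0).$$
Nothing is assumed about $Y_t^1$. Limits are taken as $T_0\to\infty$ with $N$ fixed and $H=H(T_0)$.

For $S\subseteq\{1,\dots,N\}$, let $x^S$ be the corresponding subvector of $x$. For $1\le q\le N$, let $\mathcal F_q$ be the class of functions
$$f(x)=\sum_{|S|=q}f_S(x^S),\qquad\text{with each } f_S \text{ 1-Lipschitz}.$$
Thus $\mathcal F_1$ is the additive model and $\mathcal F_2$ allows all pairwise interactions. We do not require $f$ to be bounded, since that would exclude linear synthetic controls. The Lipschitz constant is a normalization that the estimator does not use.

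**Assumption (A):** There is an i.i.d. sequence of shocks $(\xi_t)_{t\in\mathbb Z}$ such that the following hold.

(A1) $X_0=0$ and $X_t=X_{t-1}+u(\xi_t)$. The increment $u(\xi_t)$ has mean zero and finite fourth moments, and each of its subvectors, including itself, has a bounded density.

(A2) $Y_t^0=f(X_t)+\varepsilon_t$ with $f\in\mathcal F_q$.

(A3) The errors have the form
$$\varepsilon_t=\sum_{k\ge0}\sum_{|S|=q}\zeta_{k,S}(X_t^S;\xi_t,\dots,\xi_{t-k}).$$
Each $\zeta_{k,S}(x;\xi_t,\dots,\xi_{t-k})$ has mean zero for fixed $x$, and $\mathbb E\sup_x\zeta_{k,S}^2\le C_0e^{-c_0k}$ for some $c_0,C_0>0$.

The controls may be correlated with one another. Since the same shocks drive the controls and the errors, the errors may be endogenous. Causal ARMA errors are a special case.

*Remark.* The dependence of $\zeta_{k,S}$ on $x$ accommodates common trends. Let $N=2$, and let any fixed number of further controls satisfy $\tilde X_t=BX_t+w_t$, where $w_t$ is a causal ARMA process with finite variance driven by the shocks. If $Y_t^0$ is an arbitrary Lipschitz function $F(X_t,\tilde X_t)$ plus an ARMA error, then (A) holds up to scale with $q=2$ and $f(x)=\mathbb EF(x,Bx+w_0)$. The $\zeta_{k,S}$ are successive differences of conditional expectations given $\xi_t,\dots,\xi_{t-k}$.

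### *B. The boosted tree-based synthetic control method*

Let $q\in\{1,2\}$. The estimator depends on integers $n,m$ and a number $\kappa>0$. Put
$$\ell=\sqrt n,\qquad \eta=\kappa(\log n)^{1-q},\qquad R=\lceil3\eta^{-1}\log n\rceil,\qquad n_0=\lceil\sqrt{nH}\,\rceil .$$
Partition $\mathbb R^N$ into *cubes* of side $\ell$, using a grid with a uniformly random shift. Halve each cube repeatedly in all directions until the resulting *leaves* first have side $b\le(\log n)^{-1/2}$.

We reserve the last $n_0$ pre-treatment periods for an intercept and set $T_1=T_0-n_0$. The $8nm$ periods before $T_1$ are divided into $m$ *segments*, each consisting of two *blocks* of length $4n$. Let $Q_i$ be the cube containing the initial point of segment $i$, and let $Q_i^+$ be the concentric cube of side $3\ell$. Let $Q_*$ be the cube containing $X_{T_1}$.

**Step 1: Thinning.** Let $p_n$ be the density of $X_n$, and let $\underline p$ be its minimum over $[-4\ell,4\ell]^N$. For a block of segment $i$ that starts at time $s$, write
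$$z=X_s,\qquad x=X_{s+n},\qquad x'=X_{s+3n},\qquad z'=X_{s+4n}.$$
Reject the block unless $z,x,z'\in Q_i^+$ and $|X_t-x|_\infty\le\ell$ for $s+n\le t\le s+3n$. Otherwise accept it with probability
$$\frac{\underline p^{\,2}}{p_n(x-z)\,p_n(z'-x')}.\tag{1}$$
A segment is *usable* if both its blocks are accepted. The unknown $p_n$ is replaced by an estimate specified below. The purpose of (1) is to make the location of the middle part of a block exactly uniform and independent of its shocks.

**Step 2: Allocation.** A *face* of a cube is its projection on a set $S'$ of $q$ coordinates, labeled by $S'$. For $1\le|S|\le q$, let $v_S(Q)$ be the zero-one vector, indexed by faces, that marks the faces of $Q$ with $S'\supseteq S$. A set $\mathcal B$ of segments *covers* $Q$ if, for every such $S$,
$$v_S(Q)=\sum_{i\in\mathcal B}\alpha_{S,i}\,v_S(Q_i)\quad\text{for some coefficients with }\sum_i\alpha_{S,i}^2\le1.\tag{2}$$

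Start with empty batches $\mathcal B_1,\dots,\mathcal B_R$ and go through the usable segments among $j,\dots,m$ in time order. Put each in the first batch that does not yet cover its cube, and discard it if there is none. Let $\mathcal C$ be the event that, for some starting index $j$, all $R$ batches end up covering $Q_*$. On $\mathcal C$ we use the smallest such $j$. This step does not involve the treated unit.

**Step 3: Boosting.** Identify all cubes by translation. Let $\mathcal V$ be the space of functions on a cube that have mean zero, are constant on leaves, and are sums of functions of at most $q$ coordinates. Its elements are sums of trees, each of which splits on at most $q$ controls. Use the inner product given by the uniform distribution on the cube, and let $\mathcal V=\bigoplus_{1\le|S|\le q}\mathcal V_S$ be the orthogonal ANOVA decomposition.

A family $(h^Q)$ of elements of $\mathcal V$, one for each cube, is *coherent* if each component $h_S^Q$ is a linear function of $v_S(Q)$.

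For a usable segment $i$ starting at time $s$, pair each $t\in(s+2n,s+3n]$ with $t'=t+4n$. Write $\Delta_t\gamma=\gamma(X_{t'})-\gamma(X_t)$. For $h\in\mathcal V$, define the gradient $D_i(h)\in\mathcal V$ by
$$\langle\gamma,D_i(h)\rangle=\frac{9^N}{2n}\sum_t\mathbf 1\{X_t,X_{t'}\in Q_i\}\,\Delta_t\gamma\,\bigl(Y^0_{t'}-Y^0_t-\Delta_th\bigr),\qquad\gamma\in\mathcal V.\tag{3}$$
Start from $h_0=0$. In round $r$, for each $S$, regress the $S$-components of $D_i(h_{r-1}^{Q_i})$, $i\in\mathcal B_r$, on $v_S(Q_i)$ by minimum-norm least squares. The fitted values form a coherent family. Add $\eta$ times this family to $h_{r-1}$ to obtain $h_r$.

**Step 4: Prediction.** Let $\hat h=h_R^{Q_*}$ on $Q_*$. Set $\hat h=0$ outside $Q_*$, and also if $\mathcal C$ fails or the estimate of $\underline p$ is not positive. Then
$$\hat Y_t^0=\hat h(X_t)+\frac1{n_0}\sum_{s=T_1+1}^{T_0}\bigl(Y_s^0-\hat h(X_s)\bigr),\qquad\hat\tau=\frac1H\sum_{t=T_0+1}^T(Y_t^1-\hat Y_t^0).$$

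**Tuning.** Let $G_q(m)=\sum_{k\le m}k^{-q/2}$ and $\kappa=\{(\log n)^q/G_q(m)\}^{1/2}$.

For $q=2$, take $n=\lceil H\log^3T_0\rceil$ and $m=\lfloor T_0^{1/4}\rfloor$. Estimate $p_n$ by
$$\hat p_n(y)=(2\pi)^{-N}\int_{|\omega|\le1}\hat\phi(\omega)^ne^{-\mathrm i\omega\cdot y}\,d\omega,$$
where $\hat\phi$ is the empirical characteristic function of the pre-treatment increments.

For $q=1$, take $n=\lceil\{T_0\max(H,T_0^{9/10})\}^{1/2}/\log T_0\rceil$ and $m=\lfloor T_0/(16n)\rfloor$. Let $\hat p_n$ be the $N(0,n\hat\Sigma)$ density, where $\hat\Sigma$ is the sample covariance of these increments.

#### *B.1. Theoretical results*

**Oracle precision.** Our first result says that, within the stated horizons, estimating $f$ has no first-order cost.

**Theorem 1.** *Let Assumption (A) hold, and suppose that either*

1. *$q=2$ and $\log H=o(\sqrt{\log T_0})$, or*
2. *$q=1$ and $H=o(T_0/\log^2T_0)$.*

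*Then, for any deterministic set $I$ of consecutive post-treatment periods,*
$$|I|^{-1/2}\sum_{t\in I}\bigl(\hat Y_t^0-f(X_t)\bigr)\longrightarrow0$$
*in probability, uniformly over $f\in\mathcal F_q$. In particular,*
$$\hat\tau-\tau_H=\frac1H\sum_{t=T_0+1}^T\varepsilon_t+o_p(H^{-1/2})=O_p(H^{-1/2}).$$

With $|I|=1$, the theorem gives a consistent estimate of $f(X_t)$ in any single period. It also justifies inference by placebo periods. Fix $J\ge1$ and run the method as if treatment began after period $T_0-JH$. Let $d_1,\dots,d_J$ be the averages of $Y_t^0-\hat Y_t^0$ over the $J$ held-out stretches of length $H$. Let $\hat\tau$ be the average gap over the true post-treatment period.

**Corollary 2.** *In the setting of Theorem 1, suppose that $H\to\infty$, that the $\zeta_{k,S}$ do not depend on $x$, and that $(\varepsilon_t)$ has positive long-run variance. Then the interval*
$$\hat\tau\pm t_{J,1-\alpha/2}\Bigl(J^{-1}\sum_{j=1}^Jd_j^2\Bigr)^{1/2}$$
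*contains $\tau_H$ with probability tending to $1-\alpha$, uniformly over $f\in\mathcal F_q$. Here $t_{J,1-\alpha/2}$ is the Student quantile with $J$ degrees of freedom.*

**The longest possible horizon.** Fix any law of the controls and errors satisfying (A1) and (A3). Define the minimax probability of an error larger than $r$ as
$$\Pi_q(r)=\inf_{\tilde\tau}\ \sup_{f\in\mathcal F_q,\ Y^1}\mathbb P(|\tilde\tau-\tau_H|>r).$$
The infimum runs over all estimators, including randomized ones and those that know this law.

**Theorem 3.** *Let Assumption (A) hold with $q=2$, and suppose that $(\log H)^2/\log T_0\to\theta\in(0,\infty]$. For every $\delta\in(0,1/2)$,*
$$1-e^{-\delta^2\theta/256}\ \le\ \liminf\Pi_2(H^{1/2-\delta})\ \le\ \limsup\Pi_2(H^{-1/2+\delta})\ \le\ C\theta,$$
*where $C$ depends only on $N$, the law of the increments, and the constants in (A3).*

The horizon condition for $q=2$ in Theorem 1 is therefore necessary as well as sufficient, even for uniform consistency. For small $\theta$, the failure probability is of order $\theta$ whether the tolerance is close to $H^{-1/2}$ or close to $H^{1/2}$. More smoothness would not help, since the functions in the lower bound have bounded derivatives of every positive order.

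The last result completes the picture for the other interaction orders.

**Theorem 4.** *Let Assumption (A) hold.*

1. *If $q\ge3$, there is $c>0$ such that $\Pi_q(c\sqrt H)\ge1/2$ for all $T_0$ and $H$.*
2. *If $q=1$ and $\liminf H/T_0>0$, there is $c>0$ such that $\liminf\Pi_1(c\sqrt H)>0$.*

## III. Comparing Methods

A natural benchmark ignores the controls and predicts every $Y_t^0$ by $Y_{T_0}^0$. Under Assumption (A), its error is $O_p(\sqrt H)$. Theorem 3 shows that, with pairwise interactions and $\theta=\infty$, no method improves on this by a power of $H$ in the worst case.

The consistency proof of Mühlbach and Nielsen (2019) needs leaves that are both small and well populated. For $N\ge3$, the expected number of pre-treatment observations within distance $r$ of $X_{T_0+1}$ is at most $Cr^N$, however large $T_0$ is. This follows from (4) below, and it rules out such leaves. Our prediction is also a weighted sum of pre-treatment outcomes. However, its weights may be negative, and it draws on periods that resemble the present in only one or two controls.

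A pair of controls has $O(\log T_0)$ expected observations near a given point, so local averaging reduces the noise only at a logarithmic rate. Adding up such pointwise bounds could give root-$H$ precision only for $H=O(\log T_0)$. Theorem 1 allows horizons beyond every power of $\log T_0$. The reason is that boosting removes the initial error geometrically, while the remaining noise averages out along the post-treatment path.

## IV. Conclusion

With random-walk controls and Lipschitz pairwise interactions, a nonparametric synthetic control attains oracle precision exactly when $\log H=o(\sqrt{\log T_0})$. Interactions thus carry a steep price under trends, as additive models support horizons almost as long as the pre-treatment period.

The estimator is built to establish this limit. Its splits are not data-driven, and thinning discards most of the sample, so we do not propose it for short panels. We have not treated drift or serially dependent increments. The exact constant in Theorem 3 and the logarithmic gap for $q=1$ remain open.

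## Appendix: Proofs

Positive constants $c,C$ may change from line to line. They depend only on $N$, the law of the increments, and $c_0,C_0$.

We use the local limit theorem of Bhattacharya and Ranga Rao (1976, Theorem 19.2). Under (A1), the density $p_k^S$ of $X_k^S$ and the centered normal density $\varphi_k^S$ with the same covariance satisfy
$$\sup_y|p_k^S(y)-\varphi_k^S(y)|\le Ck^{-(|S|+1)/2},\qquad k\ge1.\tag{4}$$
In particular, $p_k^S\le Ck^{-|S|/2}$, and $\underline p\ge cn^{-N/2}$ for large $n$.

### *A. Oracle precision*

Put $K=(\log n)^{q-1}$, so that $\eta K=\kappa$. In both cases of Theorem 1, the tuning gives $\kappa\to0$ and, for large $T_0$,
$$H=o(n_0),\qquad n_0=o(n),\qquad16nm\le T_0,\qquad R\log T_0=o(n).\tag{5}$$
These relations also hold when $q=2$, $\kappa$ is constant, and $(\log H)^2=O(\log T_0)$. We need that case for Theorem 3, and the arguments below cover it. We begin with two reductions.

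*Known density.* Let $\phi$ be the characteristic function of an increment. It is square integrable, and $\sup_{|\omega|\ge1}|\phi(\omega)|<1$. Since $|\hat\phi^n-\phi^n|\le n|\hat\phi-\phi|$, for $q=2$ we have
$$\mathbb E\sup|\hat p_n-p_n|\le CnT_0^{-1/2}+Ce^{-cn}.$$
Here $\log^3T_0\le n\le T_0^{o(1)}$. For $q=1$, (4) and the moment condition give $n^{N/2}\sup|\hat p_n-p_n|=O_p(n^{-1/2})$, and $m=o(\sqrt n)$.

In either case, $mn^{N/2}\sup|\hat p_n-p_n|\to0$ in probability. Implement (1) with the same uniform variables under $\hat p_n$ and $p_n$. All $2m$ decisions then agree with probability tending to one, so we may use $p_n$.

*Finite memory.* Put
$$e_t(x)=\sum_{k\le n}\sum_{|S|=q}\zeta_{k,S}(x^S;\xi_t,\dots,\xi_{t-k}).$$
Then $\mathbb E\max_{t\le T}|\varepsilon_t-e_t(X_t)|\le CT_0e^{-cn}$.

The predictions are linear in the outcomes. By (3), each component of $D_i$ is bounded by $C(\ell/b)^q$ times the largest residual. The coefficients in (2) have $\ell_1$-norm at most $\sqrt m$. By induction over the rounds, changing all outcomes by at most $y$ therefore changes the predictions by at most $T_0^{CR}y$. By (5), replacing $\varepsilon_t$ with $e_t(X_t)$ has an effect of $O_p(e^{-cn})$. We make this replacement from now on.

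The first lemma concerns a walk started from Lebesgue measure. It explains why neither endogeneity nor the approximation error within leaves accumulates.

**Lemma 5.** *Let $W_t=\sum_{j=1}^tu(\xi_j)$, let $I$ consist of $L$ consecutive times greater than $n$, and let $\Gamma$ be bounded with compact support. Then*
$$\int\mathbb E\Bigl(\sum_{t\in I}\Gamma(x+W_t)\,e_t(x+W_t)\Bigr)^2dx\le CL\int\Gamma^2.\tag{6}$$
*If $\Gamma$ integrates to zero over every leaf, then also*
$$\int\mathbb E\Bigl(\sum_{t\in I}\Gamma(x+W_t)\Bigr)^2dx\le CL\int\Gamma^2.\tag{7}$$
*Both bounds hold in $\mathbb R^{2N}$ for two independent copies of the shocks, with $e_t$ taken from either copy and with products of leaves in place of leaves.*

*Proof.* For (6), consider a single $\zeta_{k,S}$ and the product of the summands at times $s$ and $t>s+k$. Substitute $y=x+W_s$ in the integral. For fixed $y$, the first factor is a centered function of $\xi_{s-k},\dots,\xi_s$. The second is a function of $\xi_{s+1},\dots,\xi_t$. Hence the product contributes zero.

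Each of the at most $(2k+1)L$ remaining products contributes at most $C_0e^{-c_0k}\int\Gamma^2$, by the Cauchy–Schwarz inequality. Summing over $k$ and $S$ with Minkowski's inequality gives (6).

For (7), the existence of a density implies $1-|\phi(\omega)|\ge c\min(1,|\omega|^2)$. By Plancherel's theorem, the left-hand side is at most
$$CL\int\frac{|\hat\Gamma(\omega)|^2}{1-|\phi(\omega)|}\,d\omega\le CL\int|\hat\Gamma(\omega)|^2(1+|\omega|^{-2})\,d\omega.$$
Poincaré's inequality on each leaf gives $|\int\Gamma\chi|\le Cb\|\Gamma\|_2\|\nabla\chi\|_2$ for smooth $\chi$. By duality, $\int|\hat\Gamma|^2|\omega|^{-2}\le Cb^2\int\Gamma^2$, and $b\le1$. Neither argument depends on the dimension. ∎

Let $\mathcal G$ be the $\sigma$-field generated by the grid shift, the positions at all block endpoints, and the acceptance indicators. The batches and the event $\mathcal C$ are $\mathcal G$-measurable.

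The *window* of a block starting at $s$ consists of $x=X_{s+n}$ and the shocks $\xi_{s+n+1},\dots,\xi_{s+3n}$. Let $\mathcal K$ be the event that the partial sums of the corresponding increments stay in $[-\ell,\ell]^N$. By Donsker's theorem, $\mathbb P(\mathcal K)\ge c$ for large $n$.

**Lemma 6.** *Given the grid and the past, each segment is usable with probability at least $c$. Given $\mathcal G$, the windows of all usable segments are independent. In each window of segment $i$, the point $x$ is uniform on $Q_i^+$ and independent of the shocks, and the shocks have their original law conditioned on $\mathcal K$.*

*Proof.* Given $z\in Q_i^+$, the joint law of $x$, the window shocks $\xi$, and $z'$ is
$$p_n(x-z)\,dx\ \mathbb P(d\xi)\ p_n(z'-x')\,dz'.$$
Under the conditions of Step 1, both arguments of $p_n$ lie in $[-4\ell,4\ell]^N$, so (1) is a probability. Multiplying by it shows that the law restricted to acceptance is
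$$\underline p^{\,2}\ \mathbf 1\{x\in Q_i^+\}\,dx\ \ \mathbf 1_{\mathcal K}\,\mathbb P(d\xi)\ \ \mathbf 1\{z'\in Q_i^+\}\,dz'.$$
This is a product measure of mass $\underline p^{\,2}(3\ell)^{2N}\mathbb P(\mathcal K)\ge c$. If the first block is accepted, the second starts in $Q_i^+$, so the same formula applies to it.

Given the grid and all endpoints, the blocks are independent. Conditioning on one acceptance indicator per block preserves this independence. ∎

**Lemma 7.** $\mathbb P(\mathcal C^c)\le CR/G_q(m)$.

*Proof.* Let $M$ be the number of distinct faces of $Q_1,\dots,Q_m$.

We first show that $\mathbb EM\le Cm/G_q(m)$. Fix the grid and a set $S$ with $|S|=q$, and follow $X^S$ at intervals of $8n$ periods. Suppose it visits a given face among its first $m$ positions. By (4) and the Markov property, it then has on average at least $cG_q(m)$ of its first $2m$ positions in that face or an adjacent one. Each position is counted for $3^q$ faces. Summing over faces and over $S$ proves the claim.

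Next we show that every batch has at most $CM$ members, by a determinant argument familiar from linear bandits (Dani et al., 2008). Each member violated (2) for some $S$ when it was added. Fix $S$, and let $v_1,\dots,v_k$ be the vectors $v_S(Q_i)$ of the members that violated it for this $S$, in order.

Call $v_j$ *new* if it is outside the span of its predecessors. There are $d\le M$ new vectors, and they form a basis of the span of all $k$. On this span, the sum of $v_jv_j^\top$ over the new vectors has determinant at least one, because it equals the Gram determinant of independent integer vectors.

Now add the remaining $v_jv_j^\top$ in order. Each addition multiplies the determinant by $1+|\alpha|^2$, where $\alpha$ is the shortest representation of $v_j$ in the vectors already included. New vectors that come after $v_j$ have coefficient zero in any such representation, so $|\alpha|>1$. Bounding the determinant by the trace gives
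$$2^{k-d}\le(Nk/d)^d.$$
Thus $k\le Cd\le CM$.

Finally, run the allocation from segment 1. Let $B_i$ be the event that $Q_i$ is not covered by all $R$ batches formed from segments $1,\dots,i-1$. If $B_i$ occurs and segment $i$ is usable, it joins a batch. Lemma 6 gives
$$c\sum_{i=1}^m\mathbb P(B_i)\le CR\,\mathbb EM.$$
At the start of any segment, the position within the current cube is uniform and independent of later shocks. The allocation is invariant under translations by whole cubes. Hence $\mathbb P(B_i)$ equals the probability that the allocation of the last $i-1$ segments fails to cover $Q_*$. This is at least $\mathbb P(\mathcal C^c)$, which proves the lemma. ∎

Conditioning on $\mathcal K$ shifts the mean of the errors slightly. Define
$$\mu(x)=\frac1n\sum_{t=s+2n+1}^{s+3n}\mathbb E[e_t(x)\mid\mathcal K].$$
This function is the same for all blocks, and it is a sum of functions of $q$ coordinates. For fixed $x$, the $k$th term of $e_t(x)$ is a centered $k$-dependent sequence. Since $\mathbb P(\mathcal K)\ge c$, the Cauchy–Schwarz inequality gives $\sup|\mu|\le Cn^{-1/2}$.

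Let $f^Q,\mu^Q\in\mathcal V$ be the leaf averages of $f$ and $\mu$ on $Q$, minus their averages over $Q$. Both families are coherent. Indeed, a function of $x^{S'}$ contributes only to components $S\subseteq S'$, and its contribution depends on $Q$ only through the face labeled $S'$. On $Q$ we can write
$$f=c_Q+f^Q+\psi,$$
where $c_Q$ is a constant, $|f^Q|\le C\ell$, $|\psi|\le Cb$, and $\psi$ integrates to zero over every leaf.

Substituting into (3) gives
$$D_i(h)=A_i\bigl(f^{Q_i}+\mu^{Q_i}-h\bigr)+Z_i.\tag{8}$$
Here $A_i$ is the symmetric operator on $\mathcal V$ defined by
$$\langle\gamma,A_ig\rangle=\frac{9^N}{2n}\sum_t\mathbf 1\{X_t,X_{t'}\in Q_i\}\,\Delta_t\gamma\,\Delta_tg,$$
and $Z_i$ is (3) with $h=0$ and with $(\psi+e_t-\mu^{Q_i})(X_t)$ in place of $Y_t^0$. Given $\mathcal G$, both depend only on the two windows of segment $i$. We write $\mathbb E_{\mathcal G}$ for conditional expectation given $\mathcal G$.

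**Lemma 8.** *For a usable segment $i$ and fixed $\gamma\in\mathcal V$,*
$$\mathbb E_{\mathcal G}A_i=\mathrm{Id},\qquad\mathbb E_{\mathcal G}Z_i=0,\qquad\mathbb E_{\mathcal G}\|A_i\gamma\|^2\le CK\|\gamma\|^2,\qquad\mathbb E_{\mathcal G}\langle\gamma,Z_i\rangle^2\le\frac{C\|\gamma\|^2}n.$$
*Moreover, let $I$ consist of $L\le n$ consecutive periods after $T_1$. Let $\nu_I\in\mathcal V$ represent the functional $\gamma\mapsto L^{-1}\sum_{t\in I}\mathbf 1\{X_t\in Q_*\}\gamma(X_t)$. Then $\mathbb E_{\mathcal G}\|\nu_I\|^2\le CnK/L$.*

*Proof.* Condition also on the shocks of the two windows. By Lemma 6 and the definition of $\mathcal K$, the pair $(X_t,X_{t'})$ has constant density $(3\ell)^{-2N}$ on $Q_i\times Q_i$. Since $\gamma$ has mean zero, for any bounded $g$ the variable
$$\tfrac12\,9^N\,\mathbf 1\{X_t,X_{t'}\in Q_i\}\,\Delta_t\gamma\,\Delta_tg$$
has expectation $\langle\gamma,g\rangle$. This gives $\mathbb E_{\mathcal G}A_i=\mathrm{Id}$. After averaging over the shocks and over $t$, it also gives
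$$\mathbb E_{\mathcal G}\langle\gamma,Z_i\rangle=\langle\gamma,\psi+\mu-\mu^{Q_i}\rangle=0.$$

Suppose $\nu\in\mathcal V$ represents $g\mapsto\sum_ta_tg(y_t)$. Its squared norm is at most the sum, over $|S|=q$, of the squared norms of this functional on the leafwise constant functions of $x^S$. Using $a_sa_t\le(a_s^2+a_t^2)/2$, we obtain
$$\|\nu\|^2\le(\ell/b)^q\sum_{|S|=q}\sum_{s,t}a_t^2\,\mathbf 1\{|y_s^S-y_t^S|_\infty\le b\}.\tag{9}$$
Take the $y_t$ to be at most $n$ consecutive positions of the walk. By (4), for each $t$ the expected number of $s$ with $|y_s^S-y_t^S|_\infty\le b$ is at most $C(1+b^qG_q(n))$. Conditioning on $\mathcal K$ changes only the constant. The choice of $b$ gives
$$(\ell/b)^q\bigl(1+b^qG_q(n)\bigr)\le CnK.$$

Taking $|a_t|\le1/L$ in (9) proves the bound on $\nu_I$. The element $A_i\gamma$ is the difference of two representers of this kind, one for each window. Given the shocks, their coefficients have second moment at most $C\|\gamma\|^2/n^2$, while the indicators in (9) depend only on the shocks. This proves the bound on $A_i\gamma$.

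For the last bound, the conditional law of the two windows is at most $C\ell^{-2N}$ times the product of Lebesgue measure for the starting points and the original law of the shocks. Let
$$\Gamma(x,x')=\mathbf 1\{x,x'\in Q_i\}\bigl(\gamma(x')-\gamma(x)\bigr),\qquad\text{so that}\qquad\int\Gamma^2=2\ell^{2N}\|\gamma\|^2.$$
The contribution of $e_t$ is bounded by (6). That of $\psi$ is bounded by (7), applied to $\Gamma(x,x')(\psi(x')-\psi(x))$, which integrates to zero on every product of leaves. That of $\mu^{Q_i}$ is bounded using $|\mu^{Q_i}|\le Cn^{-1/2}$ and Jensen's inequality. Each has second moment at most $C\|\gamma\|^2/n$. ∎

Let $g_r^Q=f^Q+\mu^Q-h_r^Q$ be the error after $r$ rounds. We bound it one direction at a time, which avoids any factor depending on the number of leaves or cubes.

**Lemma 9.** *There is $\kappa_0>0$ such that, if $\kappa\le\kappa_0$, then on $\mathcal C$,*
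$$\mathbb E_{\mathcal G}\langle\gamma,g_R^{Q_*}\rangle^2\le\frac{C\eta}n\|\gamma\|^2\qquad\text{for all }\gamma\in\mathcal V.$$

*Proof.* Let $V_r$ be the supremum of $\mathbb E_{\mathcal G}\langle\gamma,g_r^Q\rangle^2$ over $\|\gamma\|\le1$ and over all cubes $Q$ covered by each of $\mathcal B_1,\dots,\mathcal B_r$. Then $V_0\le Cn$. By the allocation rule, the cube of every $i\in\mathcal B_r$ is covered by $\mathcal B_1,\dots,\mathcal B_{r-1}$.

For $i\in\mathcal B_r$, equation (8) gives
$$D_i(h_{r-1}^{Q_i})=g_{r-1}^{Q_i}+M_i,\qquad M_i=(A_i-\mathrm{Id})\,g_{r-1}^{Q_i}+Z_i.$$
The batches are disjoint. By Lemmas 6 and 8, the $M_i$ are therefore independent and centered given $\mathcal G$ and the windows of earlier batches. Since $A_i$ is symmetric and conditionally independent of $g_{r-1}$,
$$\mathbb E_{\mathcal G}\langle\gamma,M_i\rangle^2\le2\,\mathbb E_{\mathcal G}\langle A_i\gamma,g_{r-1}^{Q_i}\rangle^2+2\,\mathbb E_{\mathcal G}\langle\gamma,Z_i\rangle^2\le C\bigl(KV_{r-1}+n^{-1}\bigr)\|\gamma\|^2.$$

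Let $Q$ be covered by $\mathcal B_1,\dots,\mathcal B_r$. The least squares fit at $Q$ combines the $S$-components of the gradients with the minimum-norm coefficients $\alpha_{S,i}$ in (2). Since $g_{r-1}$ is coherent, these coefficients reproduce $g_{r-1}^Q$ exactly. Hence
$$\langle\gamma,g_r^Q\rangle=(1-\eta)\langle\gamma,g_{r-1}^Q\rangle-\eta\sum_{i\in\mathcal B_r}\langle\gamma_i,M_i\rangle,\qquad\gamma_i=\sum_S\alpha_{S,i}\gamma_S,$$
and $\sum_i\|\gamma_i\|^2\le\|\gamma\|^2$. The terms on the right are orthogonal, so
$$V_r\le(1-\eta)^2V_{r-1}+C\eta^2\bigl(KV_{r-1}+n^{-1}\bigr).$$
If $\eta K=\kappa$ is small enough, this is at most $(1-\eta)V_{r-1}+C\eta^2/n$. Consequently,
$$V_R\le Cne^{-\eta R}+C\eta/n.$$
The first term is at most $Cn^{-2}$, and $\eta\ge1/n$ by (5). ∎

*Proof of Theorem 1.* The point $X_{T_1}$ is uniformly located within $Q_*$. By Doob's inequality and (5), the walk leaves $Q_*$ between $T_1$ and $T$ with probability at most $C\{(n_0+H)/n\}^{1/2}\to0$. Let $\mathcal E$ be the event that $\mathcal C$ occurs and the walk does not leave. Lemma 7 gives
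$$\mathbb P(\mathcal E^c)\le\frac{C(\log n)^q}{\kappa\,G_q(m)}+o(1).\tag{10}$$

Let $I_0=(T_1,T_0]$, and write $[\,\cdot\,]_I$ for the average along the path over $t\in I$. On $\mathcal E$ the constant $c_{Q_*}$ cancels, and
$$[f-\hat Y^0]_I=[g_R^{Q_*}-\mu^{Q_*}+\psi]_I-[g_R^{Q_*}-\mu^{Q_*}+\psi+\varepsilon]_{I_0}.\tag{11}$$
We bound these averages for any set $I'$ of $L\le n$ consecutive periods in $(T_1,T]$.

First, $\nu_{I'}$ and $g_R^{Q_*}$ are independent given $\mathcal G$. Lemmas 8 and 9 yield
$$\mathbb E\bigl[\langle\nu_{I'},g_R^{Q_*}\rangle^2\,\mathbf 1_{\mathcal C}\bigr]\le\frac{C\eta}{n}\cdot\frac{nK}L=\frac{C\kappa}L.$$
Second, $|\mu^{Q_*}|\le Cn^{-1/2}$.

Third, condition on the grid, fix $\lambda\ge1$, and let $B$ be the union of the leaves meeting the ball of radius $\lambda\sqrt{T_0}$ around the origin. The walk stays in $B$ up to time $T$ with probability at least $1-C\lambda^{-2}$. The density of $X_{T_1-n}$ is at most $CT_0^{-N/2}$. Apply (6) to $\Gamma=\mathbf 1_B$ and (7) to $\Gamma=\psi\mathbf 1_B$, starting the walk at time $T_1-n$. This gives
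$$\mathbb E\bigl([\varepsilon\mathbf 1_B]_{I'}^2\bigr)\le C\lambda^N/L,\qquad\mathbb E\bigl([\psi\mathbf 1_B]_{I'}^2\bigr)\le C\lambda^Nb^2/L.$$
Hence $[\varepsilon]_{I'}=O_p(L^{-1/2})$ and $[\psi]_{I'}=O_p(bL^{-1/2})$.

Inserting these bounds in (11) shows that, on $\mathcal E$ and uniformly over $f$,
$$[f-\hat Y^0]_I=O_p\bigl((\sqrt\kappa+b)\,|I|^{-1/2}+n_0^{-1/2}\bigr).\tag{12}$$
With the stated tuning, $\kappa\to0$, $b\to0$, and $|I|\le H=o(n_0)$. The bound (10) equals $C\kappa+o(1)$. This proves the first claim. The second follows because $\hat\tau-\tau_H=[\varepsilon+f-\hat Y^0]_I$ for $I=(T_0,T]$. ∎

*Proof of Corollary 2.* Apply Theorem 1 with $T_0-JH$ and $(J+1)H$ in place of $T_0$ and $H$. Up to $o_p(1)$, the vector $\sqrt H(d_1,\dots,d_J,\hat\tau-\tau_H)$ consists of the normalized sums of $\varepsilon_t$ over $J+1$ adjacent stretches.

Truncating (A3) at lag $k$ changes these sums by at most $Ce^{-ck}$ in $L^2$, uniformly in $H$. The central limit theorem for $k$-dependent sequences therefore shows that they converge to independent centered normal variables with a common positive variance. The studentized ratio converges to Student's law with $J$ degrees of freedom. ∎

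### *B. The longest possible horizon*

Fix $S$ with $1\le|S|\le q$, a radius $\rho>0$, and an integer $L\ge1$. Call a post-treatment period $t$ *hidden* if no pre-treatment value of $X^S$ lies within $4\rho$ of $X_t^S$, while at least $L$ post-treatment values lie within $\rho$ of it.

**Lemma 10.** *For every $r>0$,*
$$\Pi_q(r)\ge\mathbb P(\text{some period is hidden})-\frac{CrH}{\rho L}.$$

*Proof.* Let $\beta$ be smooth, with $0\le\beta\le1$, $\beta(x)=1$ for $|x|\le2$, and $\beta(x)=0$ for $|x|\ge3$. Let $z$ run over the lattice $\rho|S|^{-1/2}\mathbb Z^{|S|}$, and let the $\sigma_z$ be independent and uniform on $[-1,1]$. Set $Y^1_t=0$ and
$$f(x)=c\rho\sum_z\sigma_z\,\beta\bigl((x^S-z)/\rho\bigr).$$
The supports have bounded overlap, so $f\in\mathcal F_q$ for small $c$.

If some period is hidden, take the first one and let $z$ be the lattice point nearest to its value of $X^S$. The observed data do not depend on $\sigma_z$. Condition on the shocks, the randomization of the estimator, and all other coefficients. Then the estimator is fixed, whereas $\tau_H$ is uniform on an interval of length at least $2c\rho L/H$. The conditional probability of an error of at most $r$ is thus at most $rH/(c\rho L)$. The supremum over $f$ is at least the average over the coefficients. ∎

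*Proof of Theorem 3.* For the upper bound we may assume $\theta<\infty$. Use the estimator of Section II with $\kappa=\kappa_0$. Then (10) is at most $C\theta+o(1)$, and (12) gives $\hat\tau-\tau_H=O_p(H^{-1/2})$ on $\mathcal E$. Since $H\to\infty$, the upper bound follows. The middle inequality holds because $\Pi_2$ is nonincreasing.

For the lower bound, take $S=\{1,2\}$ and $a=\delta/8$, and put
$$\rho=H^{1/2-2a},\qquad d=H^{1/2-a},\qquad L=\lceil H^{1-5a}\rceil,\qquad J=\lfloor H^{a/2}\rfloor.$$
For $r=H^{1/2-\delta}$, the last term in Lemma 10 is $O(H^{-a})$. It remains to find a hidden period.

Let $t_j=T_0+j\lfloor H/(2J)\rfloor$ and $y_j=X^S_{t_j}-X^S_{T_0}$ for $0\le j\le J$. By (4), the $y_j$ are more than $2d$ apart, except with probability $CJ^3d^2/H\to0$. By Kolmogorov's inequality, $X^S$ stays within $\rho$ of $X^S_{t_j}$ during $t_j,\dots,t_j+L-1$ for all $j\ge1$, except with probability $CJL/\rho^2\to0$.

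Condition on post-treatment increments with these two properties. The reversed path $W_k=X^S_{T_0-k}-X^S_{T_0}$ is a random walk independent of them, which we extend indefinitely. It suffices that $W$ misses one of the $J$ discs of radius $4\rho$ around $y_1,\dots,y_J$ during its first $T_0$ steps.

We first consider one disc. Let $U_M$ be the sum of the densities of $W_1,\dots,W_M$. By (4), for a constant $c_1>0$ and uniformly in $M$ and $y$,
$$U_M(y)=c_1\log_+\frac{M}{1+|y|^2}+O(1).$$
Start the walk at a point $x$ with $|x-y_j|\ge d$, and let $\pi$ be the probability that it enters the $j$th disc within $T_0$ steps. The strong Markov property gives $U_{2T_0}(y_j-x)\ge\pi\inf_{|y|\le4\rho}U_{T_0}(y)$. Since $d^2\le T_0$, for large $H$ we obtain
$$\pi\le\frac{\log(T_0/d^2)+C}{\log(T_0/\rho^2)-C}\le1-\varrho,\qquad\text{where }\varrho=\frac{a\log H}{\log T_0}.\tag{13}$$

Following Matthews (1988), order the discs by an independent uniform permutation. Let $s_0=0$, and let $s_j$ be the first time by which the first $j$ discs have all been visited. These times are finite, since a centered planar walk with finite variance and a density visits every disc.

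Put $\chi_j=\mathbf 1\{s_j>s_{j-1}\}$. Given the ordering, $\chi_j$ is known at time $s_{j-1}$. At that time the walk is at the origin or in another disc, and hence at distance at least $d$ from the center of the $j$th disc. By (13), the conditional probability that $s_j-s_{j-1}\le T_0$ is at most $(1-\varrho)^{\chi_j}$. Iterating gives
$$\mathbb E\Bigl[(1-\varrho)^{-\sum_j\chi_j}\,\mathbf 1\{s_J\le T_0\}\Bigr]\le1.$$

The discs are disjoint, so their hitting times are distinct. Given the path, $\sum_j\chi_j$ is therefore the number of records in a uniform permutation. Its mean is at least $\log J$ and its variance is at most its mean, so it exceeds $\frac12\log J$ with probability tending to one. It follows that
$$\mathbb P(s_J\le T_0)\le\exp\bigl(-\tfrac12\varrho\log J\bigr)+o(1)\longrightarrow e^{-a^2\theta/4}.$$
Since $a^2/4=\delta^2/256$, Lemma 10 completes the proof. ∎

*Proof of Theorem 4.* Let $h=\lceil H/2\rceil$ and $t=T_0+h$. For a small $\epsilon>0$, put $\rho=\epsilon\sqrt H$ and $L=\lceil\epsilon\rho^2\rceil$. By Kolmogorov's inequality, the walk stays within $\rho$ of $X_t$ during $t,\dots,t+L-1$ with probability at least $1-C\epsilon$, independently of its past. The last term in Lemma 10 is at most $Cr/(\epsilon^4\sqrt H)$.

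For part 1, take $S=\{1,2,3\}$ and extend $W_k=X^S_{t-k}-X^S_t$ indefinitely. By (4), the expected number of $k\ge h$ with $|W_k|\le5\rho$ is at most $C\rho^3/\sqrt h$. Once the walk comes within $4\rho$ of the origin, the expected number of such times is at least $c\rho^2$, again by Kolmogorov's inequality. The probability that a pre-treatment value lies within $4\rho$ of $X_t^S$ is therefore at most $C\rho/\sqrt h\le C\epsilon$. Thus $t$ is hidden with probability at least $1-C\epsilon$. Choose first $\epsilon$ and then $r/\sqrt H$ small.

For part 2, take $S=\{1\}$. Since $H\asymp T_0$, Donsker's theorem shows that $X_t^S$ exceeds all pre-treatment values by more than $4\rho$ with probability bounded away from zero. For small $\epsilon$, period $t$ is thus hidden with probability bounded away from zero. Apply Lemma 10 with $r/\sqrt H$ sufficiently small. ∎
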